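\documentclass[letterpaper, 10pt, onecolumn]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsfonts}

\title{\LARGE \bf
Weyl variations and the loss functions for which linear observers are sufficient in coherent quantum filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}

\def\<{\leqslant}
\def\>{\geqslant}
\def\Re{\mathrm{Re}\,}
\def\Im{\mathrm{Im}\,}
\def\mR{\mathbb{R}}
\def\mC{\mathbb{C}}
\def\mS{\mathbb{S}}
\def\Tr{\mathrm{Tr}\,}
\def\rT{\mathrm{T}}
\def\bE{\mathbf{E}}
\def\bJ{\mathbf{J}}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\d{\partial}
\def\x{\times}
\def\ox{\otimes}
\def\eps{\epsilon}
\def\cZ{\mathcal{Z}}
\def\cD{\mathcal{D}}
\def\cS{\mathcal{S}}
\def\cY{\mathcal{Y}}
\def\cM{\mathcal{M}}
\def\cB{\mathcal{B}}
\def\sU{\mathsf{U}}
\def\sW{\mathsf{W}}
\def\se{\mathsf{e}}
\def\fK{\mathfrak{K}}

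\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{plain}

\begin{abstract}
This paper studies how the sufficiency of linear observers in measurement-free quantum filtering depends on the performance criterion. The plant is a stable linear quantum system driven by vacuum fields. The estimation error has at least two components, which commute, and is penalized in steady state by a symmetric bowl-shaped loss of at most Gaussian growth. For the quadratic loss, Vladimirov proved that stationarity among linear observers implies formal stationarity with respect to nonlinear Weyl variations of the energy operators. We show that no other loss has this property for all plants. If the loss is neither quadratic nor quadratic-exponential, we construct a plant whose optimal linear observer, among those of all orders, is not Weyl stationary and is strictly outperformed by a nonlinear observer with two modes. For risk-averse quadratic-exponential losses, optimal linear observers with nonsingular error covariance are Weyl stationary but can still be outperformed. Linear observers of unrestricted order are globally sufficient for all plants if and only if the loss is quadratic or risk-seeking quadratic-exponential. In the classical linear Gaussian setting, by contrast, the Kalman filter is optimal for every loss in the class.
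\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Open quantum harmonic oscillators (OQHOs) are governed by linear quantum stochastic differential equations (QSDEs) \cite{HP,JNP} and, when stable and driven by vacuum fields, have Gaussian invariant states. In the coherent quantum filtering (CQF) problem \cite{MJ,VP1}, the output field of such a plant drives a second quantum system, whose variables have to track those of the plant without any measurement. This problem and its relatives have mostly been studied for linear observers and mean square criteria; see also \cite{VA,VP2}.

In classical linear Gaussian filtering, neither restriction matters. The conditional distribution of the state is Gaussian, so the Kalman filter minimizes the expectation of every symmetric bowl-shaped function of the error over all estimators \cite{And,Sh,Kal}. A quantum observer cannot be designed by conditioning, and the role of linearity is less clear. Vladimirov \cite{V} addressed this by perturbing the Hamiltonian and coupling operators of a linear observer along Weyl operators and applying the transverse Hamiltonian method of \cite{VT}. He proved that a stationary point of the mean square cost among linear observers remains stationary under these nonlinear variations. The classical theory suggests that the quadratic form of the cost is only a convenience in that result.

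We show that it is essential. We consider errors with $q\>2$ commuting components and symmetric bowl-shaped losses of at most Gaussian growth, and determine the losses for which linear observers are sufficient, in each of three senses, for all stable linear plants. The answers involve only the family
\begin{equation}
\label{fam}
    f_{\theta,\Lambda}(x):=\frac{1}{\theta}\big(\re^{\frac{\theta}{2}x^{\rT}\Lambda x}-1\big),
    \qquad
    f_{0,\Lambda}(x):=\frac12x^{\rT}\Lambda x,
    \qquad \Lambda\succ0 .
\end{equation}
As in risk-sensitive control \cite{Wh}, we call the cases $\theta>0$ and $\theta<0$ risk-averse and risk-seeking. The theorem of \cite{V} holds only for $\theta=0$. Linear observers of unrestricted order are globally sufficient exactly for $\theta\<0$. Optimality among linear observers of all orders implies Weyl stationarity exactly for the losses (\ref{fam}) with arbitrary $\theta$. The first and third statements concern formal derivatives, as in \cite{V}, and observers which satisfy a mild regularity condition. In particular, nonlinear observers can outperform all linear ones for the moments $\bE|E|^s$ of the error $E$ with $s>0$, $s\ne2$, and for the probability that $E$ leaves a ball. For the probability of leaving a square, we show that the ratio of the costs can be exponentially large.

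Non-Gaussian optimizers for Gaussian data are known in static problems, such as joint measurement of position and momentum with non-quadratic error measures \cite{BLW} and cloning of coherent states \cite{CKNWW}. Those results treat particular criteria, whereas the present ones classify the criteria and are realized by time-invariant Markovian observers. On the positive side, the risk-seeking loss has the form of a teleportation fidelity. It was optimized over Gaussian channels in \cite{Fi}, and Gaussian amplifiers are fidelity-optimal among deterministic channels for Gaussian ensembles of coherent states \cite{CX}. Global sufficiency for $\theta=0$ is to be expected from Gaussian extremality \cite{WGC,MLW} and appears here only as a limiting case. Our examples use a coherent quantum absorber \cite{SRZ}, whose mean square optimality is related to that of the canonical purification in quantum optimal transport \cite{DPT}. The sufficiency proof adapts Holevo's Hermitian covariance bound \cite{Ho} and the dual certificates of quantum detection theory \cite{YKL}.

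The rest of the paper proceeds as follows. Sections~\ref{sec:not}--\ref{sec:CQF} fix the notation, the systems and the three sufficiency properties. Section~\ref{sec:var} characterizes the family (\ref{fam}) by a symmetry of its Gaussian averages and converts descent directions into nonlinear observers. Section~\ref{sec:lin} describes plants for which an optimal linear observer is known explicitly. Section~\ref{sec:neg} contains the counterexamples. Section~\ref{sec:pos} proves the matching positive results and states the classification. Section~\ref{sec:conc} discusses its scope.

\section{PRINCIPAL NOTATION}\label{sec:not}

Vectors are columns, and the transpose $(\cdot)^{\rT}$ treats operator entries as scalars. The operator adjoint is $(\cdot)^{\dagger}$, and $(\cdot)^*$ is the conjugate transpose of a complex matrix. We write $\mS_q$ for the real symmetric matrices of order $q$, $\succcurlyeq$ for the ordering of Hermitian matrices, $\|\cdot\|$ for the Frobenius norm, and $\se_j$ for the standard basis vectors. For a vector $x$ of real numbers or self-adjoint operators, $|x|^2:=x^{\rT}x$. A vector $X$ satisfies the canonical commutation relations (CCRs) with matrix $\Theta$ if $[X,X^{\rT}]=2i\Theta$ in the Weyl sense \cite{Fo}. A mode is a conjugate pair of variables, and $\bE$ is the quantum expectation. Also,
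$$
    \bJ:=\begin{bmatrix}0&1\\-1&0\end{bmatrix},
    \qquad
    D:=\begin{bmatrix}1&0\\0&-1\end{bmatrix},
    \qquad
    \bJ^2=-I,\qquad D\bJ D=-\bJ .
$$
The zero-mean normal density with covariance matrix $S\succ0$ is denoted by $g_S$.

\section{PLANTS AND OBSERVERS BEING CONSIDERED}\label{sec:sys}

We use the model of \cite{V}. The plant is an OQHO with variables $X$, a nonsingular CCR matrix $\Theta$, Hamiltonian $\frac12X^{\rT}RX$ and coupling operators $NX$. Its variables and output field satisfy
\begin{equation}
\label{plant}
    \rd X=AX\rd t+B\rd W,
    \qquad
    \rd Y=CX\rd t+\rd W,
\end{equation}
where $A:=2\Theta(R+N^{\rT}JN)$ is assumed to be Hurwitz, $B:=2\Theta N^{\rT}$ and $C:=2JN$. The quantum Wiener process $W$ is in the vacuum state and has the Ito matrix $\Omega:=I+iJ$. We order its components in conjugate pairs, called channels, so that $J=I\ox\bJ$. The plant data also include a matrix $\Pi$, which selects the output channels $\Pi Y$ available to the observer, and a real matrix $F$ with $q$ rows, which specifies the variables of interest $FX$.

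An observer has variables $\xi$, which act irreducibly on its initial space and have a nonsingular CCR matrix $\vartheta$. Their number is the order of the observer. It has a Hamiltonian $\Gamma$ and vectors $\Phi$, $\Psi$ of operators of coupling to $\Pi Y$ and to its own vacuum field $\omega$, and produces an estimate $G\xi$ with a real matrix $G$. We require that
\begin{equation}
\label{comm}
    F\Theta F^{\rT}+G\vartheta G^{\rT}=0 .
\end{equation}
This means that the components of the error $E:=FX-G\xi$ commute, so that $E(t)$ has a probability distribution on $\mR^q$ and its functions are unambiguous.

The plant starts in its invariant state, independently of the observer. Only two properties of a general observer will be used, and we include them in its definition. The first expresses the cascade structure: the Weyl operators of $\xi(t)$ belong to the von Neumann algebra generated by $\xi(0)$ and by $\Pi Y$ and $\omega$ over $[0,t]$. The second is that the distribution of $E(t)$ converges weakly to a probability measure $\mu$ as $t\to+\infty$.

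The observer is \emph{linear} if $\Gamma=\frac12\xi^{\rT}r\xi$, $\Phi=N_1\xi$, $\Psi=N_2\xi$, so that
\begin{equation}
\label{obs}
    \rd\xi=a\xi\rd t+b_1\rd Y+b_2\rd\omega,
\end{equation}
and the matrix $a$ is Hurwitz. Here, $a:=2\vartheta(r+N_1^{\rT}JN_1+N_2^{\rT}JN_2)$, $b_1:=2\vartheta N_1^{\rT}\Pi$ and $b_2:=2\vartheta N_2^{\rT}$, with matrices $J$ of appropriate orders.

Linear systems will be considered in the stationary regime on the whole time axis, and an omitted time argument then means $t=0$. A \emph{linear variable} is a self-adjoint linear functional, with finite variance, of the vacuum fields and possibly of auxiliary modes in the vacuum state. A \emph{damped cavity} is a mode with CCR matrix $\pm\bJ$, zero Hamiltonian and coupling matrix $I/\sqrt2$. Its drift matrix is $-I$, and its invariant state is the vacuum, with real covariance matrix $I$.

\section{COHERENT QUANTUM FILTERING WITH A GENERAL LOSS}\label{sec:CQF}

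Let $q\>2$. By a \emph{loss} we mean an even Borel function $f:\mR^q\to[0,+\infty)$, not identically zero, such that
\begin{itemize}
\item $f(0)=0$ and $f$ is continuous at the origin;
\item the set $\{f\<s\}$ is convex and bounded for every $0<s<\sup f$;
\item $f(x)\<\kappa\re^{\kappa|x|^2}$ for some constant $\kappa$.
\end{itemize}
Examples are the functions (\ref{fam}), positive powers of norms, and indicators of complements of symmetric convex bodies. The cost of an observer is
$$
    \cZ:=\int f\rd\mu .
$$
For a linear observer, $\mu$ is normal with zero mean and covariance matrix $S:=\bE(EE^{\rT})$, and we denote the cost by $\phi(S)$. The matrix $S$ and the observer are called \emph{regular} if $S\succ0$ and $\phi(\lambda S)<+\infty$ for some $\lambda>1$. Regular matrices form an open set which contains all sufficiently small $S\succ0$.

The Weyl variations \cite{V} perturb $\Gamma$ and $\Phi$ in the directions
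$$
    K=\Re(\alpha\re^{iu^{\rT}\xi}),
    \qquad
    M=\Re(\beta\re^{iu^{\rT}\xi}),
$$
where $u$ is a real vector, $\alpha$ is a complex number and $\beta$ is a complex vector. The formal Gateaux derivative of the cost at a regular linear observer is
\begin{equation}
\label{Z'}
    \cZ':=\lim_{\tau\to+\infty}i\bE[Q_\tau,f(E)],
    \qquad
    Q_\tau:=\int_{-\tau}^0\big((K-\Im(\Phi^{\rT}\Pi\Omega\Pi^{\rT}M))\rd t+M^{\rT}\Pi\rd Y\big).
\end{equation}
Here, $Q_\tau$ is the transverse Hamiltonian of \cite[Section V]{V}, written in terms of $\rd Y$ instead of $\rd W$. Expressions such as $\bE(Lf(E)L')$ are understood as integrals of $f$ over the complex measure $\bE(L\mathbf{1}_{(\cdot)}(E)L')$. The observer is \emph{Weyl stationary} if $\cZ'=0$ for all Weyl variations. We will study three properties of a loss.
\begin{itemize}
\item[(S)] For every plant, each regular linear observer at which the cost is stationary with respect to $r$ and $N_1$ is Weyl stationary.
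\item[(G)] For every plant, no observer has a cost below the infimum over linear observers of all orders.
\item[(L)] For every plant, each regular linear observer which is optimal among linear observers of all orders is Weyl stationary.
\end{itemize}
In (S), the order and the matrices $\vartheta$, $G$, $N_2$ are fixed, and \cite[Theorem 2]{V} states that quadratic losses have this property. In (G) and (L), all the observer data are free, subject to (\ref{comm}). The properties are not affected by a positive scaling of $f$, or by a linear change of coordinates in $\mR^q$, which can be absorbed into $F$ and $G$.

\section{GAUSSIAN AVERAGING AND PERTURBATION ANALYSIS}\label{sec:var}

For a regular $S$, consider the averaged loss and its Hessian matrix at the origin:
$$
    h_S(z):=\int f(x)g_S(x-z)\rd x,
    \qquad
    H_S:=\d_z^2h_S(0).
$$
The function $h_S$ is even, entire in $z\in\mC^q$ and real on $\mR^q$. It is smooth in $S$ and satisfies the heat equation $\d_Sh_S=\frac12\d_z^2h_S$. In particular, $\phi(S)=h_S(0)$ has gradient $\frac12H_S$.

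\begin{lem}
\label{lem:rigid}
For every regular $S$, the matrix $H_S$ is positive definite. If, for every regular $S$, the restriction of $h_S$ to $\mR^q$ is a function of $x^{\rT}H_Sx$, then $f$ belongs to the family (\ref{fam}).
\end{lem}
\begin{proof}
By a change of coordinates, the first assertion reduces to $(H_I)_{11}>0$. Let $m_s(x_1)$ be the standard Gaussian measure of the section of $\{f\<s\}$ with a given first coordinate. Since $f=\int_0^{\sup f}(1-\mathbf{1}_{\{f\<s\}})\rd s$ and $1-x_1^2$ has zero Gaussian mean,
$$
    (H_I)_{11}=\int f(x)(x_1^2-1)g_I(x)\rd x
    =\int_0^{\sup f}\!\!\int_{\mR}(1-x_1^2)(m_s(x_1)-m_s(1))g_1(x_1)\rd x_1\rd s .
$$
Marginals of log-concave functions are log-concave \cite{Pr}. Hence the even function $m_s$ is nonincreasing in $|x_1|$, and the integrand is nonnegative. The inner integral is positive because $m_s$ is positive near the origin and vanishes far from it.

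For the second assertion, fix a regular $S$ and choose coordinates in which $H_S=I$. Then $h_S(x)=\psi(|x|^2/2)$ with an entire function $\psi$ and $\psi'(0)=1$. Put $S(t):=S+t(\se_1\se_1^{\rT}-\se_2\se_2^{\rT})$ and $\lambda_j(t):=(H_{S(t)})_{jj}$. By assumption, for small $t$ and all real $\rho$,
$$
    h_{S(t)}\big(\rho\se_1/\sqrt{\lambda_1(t)}\big)=h_{S(t)}\big(\rho\se_2/\sqrt{\lambda_2(t)}\big).
$$
At $t=0$, the heat equation gives $\d_th_{S(t)}(x)=\frac12(x_1^2-x_2^2)\psi''$. Differentiating the last display, we obtain $\psi''-\dot\lambda_1(0)\psi'=-\psi''-\dot\lambda_2(0)\psi'$. Thus $\psi''=\kappa\psi'$ for a constant $\kappa$, and $h_S=h_S(0)+f_{\kappa,I}$.

It remains to undo the averaging. If $\kappa\>0$, then $h_S$ is also the Gaussian average of a function $\mathrm{const}+f_{\theta,\Lambda}$, where $(\theta\Lambda)^{-1}=\kappa^{-1}I+S$ in the case $\kappa>0$. By uniqueness for the Laplace transform, $f$ coincides with this function almost everywhere. If $\kappa<0$, note that both $f$ and $h_S$ tend to $\sup f$ at infinity. Hence $\sup f$ is finite, and the nonnegative function $\sup f-f$ has the Gaussian average $|\kappa|^{-1}\re^{\kappa|x|^2/2}$. It is therefore integrable, with Fourier transform proportional to $\exp(-\frac12k^{\rT}(|\kappa|^{-1}I-S)k)$. The transform vanishes at infinity, so $|\kappa|^{-1}I\succ S$ and $\sup f-f$ is almost everywhere a Gaussian function.

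In all cases, $f=\mathrm{const}+f_{\theta,\Lambda}$ almost everywhere. The constant is zero by continuity at the origin. A convex set which differs from an ellipsoid by a null set lies between its interior and its closure, so the equality holds everywhere.
\end{proof}

Quantum expectations involve the values of $h_S$ at complex points.

\begin{lem}
\label{lem:gauss}
Let $E$ be a vector of commuting linear variables with a regular covariance matrix $S$. For linear variables $\zeta$, $\zeta'$, put $c:=\bE(\zeta E)$ and $c':=\bE(\zeta'E)$. Then
\begin{align}
\label{mid}
    \bE(\re^{-i\zeta}f(E)\re^{i\zeta'})&=\bE(\re^{-i\zeta}\re^{i\zeta'})\,h_S(i\overline{c'}-ic),\\
\label{right}
    \bE(\re^{-i\zeta}\re^{i\zeta'}f(E))&=\bE(\re^{-i\zeta}\re^{i\zeta'})\,h_S(ic'-ic),\\
\label{com}
    \bE[\re^{i\zeta},f(E)]=\bE[\cos\zeta,f(E)]&=2i\re^{-\frac12\bE\zeta^2}\,\Im h_S(ic).
\end{align}
\end{lem}
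\begin{proof}
Linear variables satisfy
\begin{equation}
\label{wick}
    \bE(\re^{i\zeta_1}\cdots\re^{i\zeta_l})
    =\exp\Big(-\frac12\sum_j\bE\zeta_j^2-\sum_{j<k}\bE(\zeta_j\zeta_k)\Big).
\end{equation}
Hence $\bE(\re^{-i\zeta}\re^{ik^{\rT}E}\re^{i\zeta'})=\bE(\re^{-i\zeta}\re^{i\zeta'})\exp(ik^{\rT}z-\frac12k^{\rT}Sk)$ for $k\in\mR^q$, where $z:=i\overline{c'}-ic$. This identifies the complex measure in (\ref{mid}) as a multiple of $g_S(x-z)\rd x$. The same argument gives (\ref{right}). Subtracting the two formulas with one of the variables set to zero, and using $h_S(i\overline c)=\overline{h_S(ic)}$ and the evenness of $h_S$, we obtain (\ref{com}).
\end{proof}

An additional linear factor $\zeta'$ is obtained by differentiating $\re^{i\rho\zeta'}$ at $\rho=0$. This multiplies the density by an affine function whose coefficients are linear in the covariances of $\zeta'$ with the other variables. For an increment of $Y$ in (\ref{Z'}), these covariances are of the order of the time step. The integral sums for $Q_\tau$ therefore have densities bounded by a fixed multiple of $g_{\lambda S}$, and $\bE[Q_\tau,f(E)]$ can be evaluated under the time integral.

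We will also need the special case $\ell_\sigma(x):=\re^{\sigma|x|^2/2}$ with $\sigma=\pm1$. Its Gaussian average is $\sqrt{\det H}\,\re^{\sigma z^{\rT}Hz/2}$, where $H:=(I-\sigma S)^{-1}\succ0$. Let $L=\sum_j\alpha_j\re^{i\zeta_j}$ be a finite sum, let $c_j:=\bE(\zeta_jE)$, and suppose the numbers $c_j^{\rT}Hc_j$ are real. With $\beta_j:=\alpha_j\exp(-\frac12\bE\zeta_j^2-\frac\sigma2c_j^{\rT}Hc_j)$, the relations (\ref{mid}) and (\ref{right}) give
\begin{align}
\label{ker1}
    \bE(L^{\dagger}\ell_\sigma(E)L)&=\sqrt{\det H}\sum_{j,k}\overline{\beta_j}\beta_k\exp\big(\bE(\zeta_j\zeta_k)+\sigma c_j^{\rT}H\overline{c_k}\big),\\
\label{ker2}
    \bE(L^{\dagger}L\ell_\sigma(E))&=\sqrt{\det H}\sum_{j,k}\overline{\beta_j}\beta_k\exp\big(\bE(\zeta_j\zeta_k)+\sigma c_j^{\rT}Hc_k\big).
\end{align}
For $\sigma=-1$, they also hold for singular $S$, by (\ref{wick}) and $\ell_{-1}(x)=\int\re^{ik^{\rT}x}g_I(k)\rd k$.

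The next lemma produces actual observers, so that none of our comparisons of costs relies on a formal derivative. A trigonometric polynomial is a finite linear combination of the operators $\re^{iu^{\rT}\xi}$.

\begin{lem}
\label{lem:real}
Suppose a regular linear observer admits trigonometric polynomials $K=K^{\dagger}$ and $L$ such that
\begin{equation}
\label{cD}
    \cD:=i\bE[K,f(E)]+\bE(L^{\dagger}f(E)L)-\Re\bE(L^{\dagger}Lf(E))<0 .
\end{equation}
Then there is a time-invariant Markovian observer with one more mode and a strictly smaller cost. If $L=0$ and $f$ has at most exponential growth, the additional mode is not needed.
\end{lem}
\begin{proof}
Let $\sU$ be a unitary operator on the initial space of a linear observer. Keep $\xi$ and $G$, and replace $\Gamma$, $\Phi$, $\Psi$ with $\sU\Gamma\sU^{\dagger}$, $\sU\Phi\sU^{\dagger}$, $\sU\Psi\sU^{\dagger}$. This conjugates the whole unitary evolution by $\sU$, so the new observer is well posed and has the cascade structure. For any initial state, the characteristic function of the linear plant-observer system converges pointwise to that of its invariant state $\rho_*$. This implies convergence of the states in trace norm \cite{CH,BDLR}. The state of the new system therefore converges to $\sU\rho_*\sU^{\dagger}$, and its cost is $\bE(\sU^{\dagger}f(E)\sU)$.

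To construct $\sU$, take $\eps>0$ and put $P:=iK+\frac12L^{\dagger}L$, $L_0:=1-\eps P$ and $L_1:=\sqrt\eps L$. Then $L_0^{\dagger}L_0+L_1^{\dagger}L_1=1+\eps^2P^{\dagger}P$. Being a self-adjoint trigonometric polynomial, $P^{\dagger}P$ is a finite sum $\sum_{j\>2}\gamma_j\Re\sW_j$, where $\gamma_j\>0$ and each $\sW_j$ is a Weyl operator times a phase factor. With $L_j:=\eps\sqrt{\gamma_j/2}\,(1-\sW_j)$ for $j\>2$, the sum
$$
    \sum_{j\>0}L_j^{\dagger}L_j=1+\eps^2\sum_{j\>2}\gamma_j=:\varkappa
$$
is a scalar. Adjoin to the observer a damped cavity, driven by a new channel of $\omega$, with number states $|j\rangle$. The isometry
$\psi\ox|0\rangle\mapsto\varkappa^{-1/2}\sum_jL_j\psi\ox|j\rangle$
has domain and range of infinite codimension, so it extends to a unitary operator $\sU$. The resulting cost is
$$
    \varkappa^{-1}\sum_j\bE(L_j^{\dagger}f(E)L_j)=\phi(S)+\eps\cD+O(\eps^2),
$$
where all the terms are finite by (\ref{mid}). It is less than $\phi(S)$ for small $\eps$.

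For the last assertion, take $\sU:=\re^{-i\eps K}$. The power $K^j$ is a combination of operators $\re^{i\zeta}$ with $|\Im c|=O(j)$, and the moduli of its coefficients sum to at most $\re^{O(j)}$. By (\ref{mid}), $\bE(\re^{-i\zeta}f(E)\re^{i\zeta})=h_S(2\Im c)\<\re^{O(j)}$. Hence the exponential series converges in the seminorm $(\bE((\cdot)^{\dagger}(1+f(E))(\cdot)))^{1/2}$, and the cost is analytic in $\eps$, with derivative $\cD$ at zero.
\end{proof}

\section{OPTIMALITY AMONG LINEAR OBSERVERS}\label{sec:lin}

Consider a plant mode $X_1$ with CCR matrix $\bJ$ and an observer mode $\xi$ with CCR matrix $-\bJ$. They are cascaded through two channels and have zero Hamiltonians and the coupling matrices
\begin{equation}
\label{NN}
    N=\frac14\begin{bmatrix}3I\\D\end{bmatrix},
    \qquad
    N_1=-\frac14\begin{bmatrix}I\\3D\end{bmatrix},
    \qquad N_2=0 .
\end{equation}
Substitution into (\ref{plant}) and (\ref{obs}) gives $A=a=-I$ and $b_1C=0$, and
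$$
    \rd X_1=-X_1\rd t+\tfrac12\bJ\begin{bmatrix}3I&D\end{bmatrix}\rd W,
    \qquad
    \rd\xi=-\xi\rd t+\tfrac12\bJ\begin{bmatrix}I&3D\end{bmatrix}\rd W .
$$
Consequently, with $\chi:=X_1-\xi$,
\begin{equation}
\label{cov}
    \bE(X_1X_1^{\rT})=\tfrac54I+i\bJ,\qquad
    \bE(\xi\xi^{\rT})=\tfrac54I-i\bJ,\qquad
    \bE(X_1\xi^{\rT})=\tfrac34I,\qquad
    \bE(\chi\chi^{\rT})=I,
\end{equation}
and, for $t\>0$ and $u\in\mR^2$,
\begin{equation}
\label{zu}
    i\bE\big((u^{\rT}\xi(-t))\chi\big)=\re^{-t}z(u),
    \qquad
    z(u):=\bJ u-\tfrac i2u .
\end{equation}

\begin{lem}
\label{lem:unc}
Let a pair $\eta$ of linear variables commute with $X_1$ and have CCR matrix $-\bJ$. Then the covariance matrix $V_1$ of $X_1-\eta$ is positive definite and satisfies
\begin{equation}
\label{unc}
    0\<\Tr\big(V_1^{-1}(V_1-I)^2\big)\<\tfrac32(\Tr V_1-2).
\end{equation}
\end{lem}
\begin{proof}
Put $\chi':=X_1-\eta$ and $w_\pm:=X_1\pm\frac12\chi'$. The entries of $\chi'$ commute, and $w_+$ has CCR matrix $2\bJ$, whence $\bE|w_+|^2\>4$. Also, $\bE(w_-\chi'^{\rT})=\Xi+i\bJ$ with a real matrix $\Xi$. Since the quantum covariance matrix of $(w_-,\chi')$ is positive semi-definite, any real null vector of $V_1$ is a null vector of $\Xi+i\bJ$ and hence is zero. Taking the Schur complement yields
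$$
    \bE|w_-|^2\>\Tr\big((\Xi+i\bJ)V_1^{-1}(\Xi+i\bJ)^*\big)\>\Tr V_1^{-1}.
$$
On the other hand, $\bE|w_+|^2+\bE|w_-|^2=5+\frac12\Tr V_1$ by (\ref{cov}). Thus $\Tr V_1^{-1}\<1+\frac12\Tr V_1$, which is equivalent to the second inequality in (\ref{unc}).
\end{proof}

Now add to the plant $q$ damped cavities with their own channels, whose outputs are not available to the observer. Their positions form a standard normal vector $X_2$, which is independent of $X_1$ and of any observer. For $\delta>0$ and $S\succcurlyeq\delta V_*$, define
\begin{equation}
\label{test}
    FX:=TX_1+\Sigma^{1/2}X_2,
    \qquad
    T:=\sqrt\delta\begin{bmatrix}I_2\\0\end{bmatrix}\in\mR^{q\x2},
    \qquad
    \Sigma:=S-\delta V_*,
    \qquad
    V_*:=\begin{bmatrix}I_2&0\\0&0\end{bmatrix}.
\end{equation}
We call this the \emph{test plant}. The \emph{reference observer} is given by (\ref{NN}) and $G:=T$. It satisfies (\ref{comm}), and its error $E=T\chi+\Sigma^{1/2}X_2$ has covariance matrix $S$. The error covariance matrix of any linear observer has the form
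\begin{equation}
\label{V}
    \Sigma+\delta V=S+\delta(V-V_*),
    \qquad
    V=\begin{bmatrix}V_1&V_{12}\\V_{12}^{\rT}&V_2\end{bmatrix}\succcurlyeq0,
\end{equation}
where, in view of (\ref{comm}), Lemma~\ref{lem:unc} applies to $V_1$.

\begin{lem}
\label{lem:opt}
Suppose $S$ is regular and $H_S=I$. Then, for all sufficiently small $\delta>0$, the reference observer is optimal for the test plant among linear observers of all orders.
\end{lem}
\begin{proof}
By the Taylor formula, there is a constant $\kappa$ such that
\begin{equation}
\label{taylor}
    \phi(\Sigma+\delta V)-\phi(S)\>\tfrac\delta2(\Tr V-2)-\kappa\delta^2\|V-V_*\|^2
\end{equation}
for all small $\delta$ and all $V\succcurlyeq0$ with $\Tr V\<3$. Let $V$ come from a linear observer. If $\Tr V\<3$, then (\ref{unc}) gives $\Tr V_1\>2$ and $\|V_1-I\|^2\<\frac92(\Tr V_1-2)$. Also, $\|V_{12}\|^2\<\Tr V_1\Tr V_2\<3\Tr V_2$ and $\|V_2\|^2\<(\Tr V_2)^2\<\Tr V_2$. Hence $\|V-V_*\|^2\<7(\Tr V-2)$, and the right-hand side of (\ref{taylor}) is nonnegative if $14\kappa\delta\<1$.

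If $\Tr V>3$, we use Anderson's theorem \cite{And}: the centred Gaussian measure of a symmetric convex set is nonincreasing in the covariance matrix. Thus $\phi$ is nondecreasing, and replacing $V$ with $3V/\Tr V$ does not increase the cost. For the latter matrix, the right-hand side of (\ref{taylor}) is at least $\frac\delta2-11\kappa\delta^2$, which is positive for small $\delta$.
\end{proof}

\section{WEYL VARIATIONS AND INSUFFICIENCY OF LINEAR OBSERVERS}\label{sec:neg}

At the reference observer, the Weyl variations detect any deviation of the averaged loss from rotational symmetry in the plane of the first two coordinates. Together with Lemma~\ref{lem:rigid}, this leads to the main counterexample.

\begin{theorem}
\label{th:main}
Suppose a loss $f$ does not belong to the family (\ref{fam}). Then there exist a plant with $q+1$ modes and a regular one-mode linear observer which is optimal among linear observers of all orders, is not Weyl stationary, and has a strictly larger cost than a two-mode nonlinear observer. If $f$ has at most exponential growth, the nonlinear observer can be chosen with one mode and with the same $\vartheta$, $G$ and $\Psi=0$.
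\end{theorem}
\begin{proof}
By Lemma~\ref{lem:rigid}, there are a regular $S$ and two points with equal values of $x^{\rT}H_Sx$ and different values of $h_S$. Choose coordinates in which $H_S=I$ and both points lie in the span of $\se_1$, $\se_2$. Take the test plant with $\delta$ as in Lemma~\ref{lem:opt}, so that the reference observer is optimal among linear observers. Expand the entire function $p(z):=h_S(Tz)$ on $\mC^2$ as
$$
    p(z)=\sum_{j,k\>0}p_{jk}(z_1+iz_2)^j(z_1-iz_2)^k,
    \qquad p_{kj}=\overline{p_{jk}} .
$$
Since $p$ is not rotation invariant on $\mR^2$, we have $p_{jk}\ne0$ for some $j\ne k$. The vector $z=z(u)$ in (\ref{zu}) satisfies $z_1+iz_2=\frac32v$ and $z_1-iz_2=\frac12\overline v$, where $v:=u_2-iu_1$. Therefore,
\begin{equation}
\label{Imp}
    2i\,\Im p(z(u))=\sum_{j,k\>0}p_{jk}\frac{3^j-3^k}{2^{j+k}}v^j\overline v^{\,k},
\end{equation}
and this power series has a nonzero coefficient. For $K=\cos(u^{\rT}\xi)$, the relations (\ref{com}), (\ref{cov}) and (\ref{zu}) give
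\begin{equation}
\label{resp}
    i\bE[K(-t),f(E)]=-2\re^{-\frac58|u|^2}\Im p(\re^{-t}z(u)),
    \qquad t\>0 .
\end{equation}
The derivative (\ref{Z'}) along this $K$ and $M=0$ is the integral of (\ref{resp}) over $t\>0$. Integration divides the $(j,k)$th term of (\ref{Imp}) by $j+k$, and there is no constant term. Hence $\cZ'\ne0$ for some $u$.

Also, (\ref{resp}) is nonzero at $t=0$ for some $u$. Thus (\ref{cD}) holds with $L=0$ and one of the operators $K=\pm\cos(u^{\rT}\xi)$, and Lemma~\ref{lem:real} provides the nonlinear observers.
\end{proof}

For example, if $f(x)=|x|^4$, then $h_S(x)=h_S(0)+2|x|^2\Tr S+4x^{\rT}Sx+|x|^4$, and the construction works for any $S\succ0$ which is not a scalar matrix.

For the losses (\ref{fam}), the response (\ref{resp}) of this test system vanishes. In the risk-averse case, the cost can instead be reduced by the dissipative terms in (\ref{cD}).

\begin{theorem}
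\label{th:averse}
Let $f=f_{\theta,\Lambda}$ with $\theta>0$. Then there is a plant for which the minimum cost over linear observers of all orders is finite and strictly exceeds the cost of a two-mode nonlinear observer.
\end{theorem}
\begin{proof}
We may assume that $f=\ell_1-1$. Take the test plant with $S=\frac23I$ and $\delta=\frac23$. A linear observer with error covariance matrix $S'$ has infinite cost unless $S'\prec I$, in which case the cost is $\det(I-S')^{-1/2}-1$. By (\ref{V}), Fischer's determinant inequality and $\Tr V_1\>2$,
$$
    \det(I-S')\<\det(I-\tfrac23V_1)\det(\tfrac13I-\tfrac23V_2)\<(1-\tfrac13\Tr V_1)^2\,3^{2-q}\<3^{-q}.
$$
The reference observer achieves equality, so it is optimal among linear observers. It is also regular.

Apply (\ref{ker1}) and (\ref{ker2}) to this observer, with $H=3I$ and $\zeta_j=u_j^{\rT}\xi$. By (\ref{zu}), $c_j=-T(\frac12I+i\bJ)u_j$, and hence
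$$
    c_j^{\rT}H\overline{c_k}=2u_j^{\rT}(\tfrac54I-i\bJ)u_k,
    \qquad
    c_j^{\rT}Hc_k=-\tfrac32u_j^{\rT}u_k .
$$
With $K=0$, the quantity (\ref{cD}) becomes
$$
    \cD=3^{q/2}\sum_{j,k}\overline{\beta_j}\beta_k\big(\re^{u_j^{\rT}\Xi_1u_k}-\re^{u_j^{\rT}\Xi_2u_k}\big),
    \qquad
    \Xi_1:=\tfrac{15}4I-3i\bJ,
    \qquad
    \Xi_2:=-\tfrac14I-i\bJ,
$$
where $u_j\in\mR^2$ and $\beta_j\in\mC$ are arbitrary. Let $v\in\mC^2$ be a unit vector with $i\bJ v=v$, so that $v^*\Xi_1v=\frac34$ and $v^*\Xi_2v=-\frac54$. Choose $u_j$ and $\beta_j$ so that $\sum_j\beta_j\varphi(u_j)$ is a finite difference approximation of $(v^{\rT}\d_u)^2\varphi(0)$ for smooth $\varphi$. As the step tends to zero,
$$
    3^{-q/2}\cD\to2(v^*\Xi_1v)^2-2(v^*\Xi_2v)^2=-2 .
$$
Thus $\cD<0$ for a sufficiently small step, and Lemma~\ref{lem:real} applies.
\end{proof}

The operator $L$ in this proof approximates a multiple of the squared annihilation operator of the observer. The improvement is therefore a weak two-photon loss applied to the estimate.

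We next show that the fixed-order property (S) fails for both signs of $\theta$.

\begin{theorem}
\label{th:fixed}
Let $f=f_{\theta,\Lambda}$ with $\theta\ne0$. Then there exist a plant and a regular one-mode linear observer which is stationary with respect to $r$ and $N_1$ but is not Weyl stationary.
\end{theorem}
\begin{proof}
We may assume that $f=\sigma(\ell_\sigma-1)$, where $\sigma$ is the sign of $\theta$. Add to the test plant two modes $X_3$, $X_4$ with CCR matrix $\bJ$, zero Hamiltonians and coupling matrices $N$ and $\sqrt2N$ from (\ref{NN}). They have their own inputs $W_3$, $W_4$ and outputs $Y_3$, $Y_4$. Make $\widetilde Y:=(Y_3+Y_4)/\sqrt2$ available to the observer. This is a selection of output channels if $(W_3\pm W_4)/\sqrt2$ are regarded as the inputs. The reference observer has zero coupling to $\widetilde Y$.

Write $\rd Y(-t)$ for the increment over $[-t,-t+\rd t]$, where $t>0$. Then
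$$
    \bE(X_3\rd Y_3(-t)^{\rT})=\re^{-t}\Xi\rd t,
    \qquad
    \bE(X_4\rd Y_4(-t)^{\rT})=\sqrt2\re^{-2t}\Xi\rd t,
    \qquad
    \Xi:=\tfrac54C^{\rT}+B=\tfrac38\bJ\begin{bmatrix}-I&3D\end{bmatrix},
$$
with $B$, $C$ those of $X_1$. Hence there are a real linear combination $\varsigma$ of the first entries of $X_3$, $X_4$ and a unit vector $v\in\mR^4$ such that
$$
    \bE(\varsigma\,\rd\widetilde Y(-t))=k(t)v\rd t,
    \qquad
    k(t):=2\re^{-t}-3\re^{-2t},
    \qquad
    \int_0^{+\infty}k(t)\re^{-t}\rd t=0 .
$$
Replace (\ref{test}) with $FX:=T(X_1+\varsigma\se_1)+\Sigma^{1/2}X_2$, and choose a small $\delta$ and $\Sigma\succ0$ so that the reference observer has the regular error covariance matrix $S=\frac12I$. Condition (\ref{comm}) is preserved.

Since $H_S$ is scalar, the first variation of the cost with respect to $r$ and $N_1$ is proportional to that of
$$
    \bE|X_1+\varsigma\se_1-\xi|^2=\bE|X_1-\xi|^2-2\se_1^{\rT}\bE(\varsigma\xi)+\bE\varsigma^2 .
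$$
The first term is at its minimum value $2$ by Lemma~\ref{lem:unc}, and the last is constant. Furthermore, $\bE(\varsigma\xi)=\int_0^{+\infty}k(t)\re^{ta}\widetilde bv\,\rd t$, where $\widetilde b$ is the observer gain for $\widetilde Y$. At $a=-I$ and $\widetilde b=0$, the first variation of this integral is zero by the choice of $k$. The observer is therefore stationary with respect to $r$ and $N_1$.

Now take $K=0$, and let $M$ be $v\sin(u^{\rT}\xi)$ in the channels of $\widetilde Y$ and zero elsewhere. Since $\Phi$ vanishes in these channels, $Q_\tau=\int_{-\tau}^0\sin(u^{\rT}\xi)v^{\rT}\rd\widetilde Y$. Replace $\zeta$ in (\ref{com}) with $u^{\rT}\xi(-t)+\rho\zeta'$, where $\zeta'$ is an increment of $v^{\rT}\widetilde Y$, and differentiate at $\rho=0$. As $\zeta'$ is independent of $\xi$, this gives
$$
    \cZ'=2\re^{-\frac58|u|^2}\int_0^{+\infty}k(t)\,\Re(\d_1p)(\re^{-t}z(u))\rd t,
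$$
with $p(z):=h_S(Tz)$ as before. Here, $\d_1p(z)$ is a positive multiple of $z_1\re^{\lambda z^{\rT}z/2}$, where $\lambda:=\sigma\delta/(1-\sigma/2)\ne0$. Since $z(u)^{\rT}z(u)=\frac34|u|^2$ and $\Re z_1(u)=u_2$, the derivative $\cZ'$ is a positive multiple of
$$
    u_2\int_0^{+\infty}k(t)\re^{-t}\exp\big(\tfrac38\lambda|u|^2\re^{-2t}\big)\rd t .
$$
The function $k(t)\re^{-t}$ has zero integral and changes sign exactly once, while the last factor is strictly monotone for $u\ne0$. Hence $\cZ'\ne0$ whenever $u_2\ne0$.
\end{proof}

The improvements obtained so far are perturbative. The following example shows that, over the class of losses, linear observers are not even sufficient up to a constant factor.

\begin{theorem}
\label{th:gap}
Let the plant be a damped cavity with $F=I_2$, and let the cost be the probability that $\max(|E_1|,|E_2|)>2\sqrt l$. For all sufficiently large integers $l$, there is a one-mode observer whose cost is at most $\re^{-l/100}$ times the infimum over linear observers of all orders.
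\end{theorem}
\begin{proof}
The invariant state of the plant is pure, so $X$ is independent of the observer. By (\ref{comm}), $\bE|G\xi|^2\>2$. For a linear observer, one component of $E$ therefore has variance at least $2$, and the cost is at least $\mathrm{erfc}\sqrt l\sim\re^{-l}/\sqrt{\pi l}$.

As the nonlinear observer, take a damped cavity with $\vartheta=-\Theta$ and $G=I_2$, driven by $\omega$ and conjugated as in Lemma~\ref{lem:real} so that it relaxes to a prescribed pure state. Then $z:=(E_1+iE_2)/2$ has, up to a reflection, the Husimi distribution of that state \cite{Ho,Fo}. Choose the state whose Bargmann function is proportional to $(1-z^4/(50l^2))^l$. This polynomial equals $1$ at the origin, so its Bargmann norm is at least $1$. With $z=\sqrt l\,w$, the cost is at most
$$
    \frac l\pi\int_{\max(|\Re w|,|\Im w|)>1}\re^{-l\varphi(w)}\rd^2w,
    \qquad
    \varphi(w):=|w|^2-2\ln|1-w^4/50| .
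$$
If $w$ is in this domain and $|w|^2\<1.1$, its angle $\gamma$ to the nearest axis satisfies $\cos^2\gamma>1/1.1$, whence $\Re w^4>\frac13$. Then $|1-w^4/50|^2<0.988$ and $\varphi(w)>1.012$. If $s:=|w|^2\>1.1$, then $\varphi(w)\>s-2\ln(1+s^2/50)\>1.05+0.7(s-1.1)$. The cost is thus $O(l\re^{-1.012l})$.
\end{proof}

In this last example, the plant output carries no information. The gain comes entirely from shaping the quantum fluctuations of the observer, which is the mechanism familiar from \cite{BLW,CKNWW}.

\section{SUFFICIENCY AND CLASSIFICATION OF THE LOSSES}\label{sec:pos}

We now show that the list of counterexamples is complete. Fix an arbitrary plant and put $Z:=FX$. Let $\cY$ be the mean square closure of the real linear span of the increments of $\Pi Y$ before time $0$. Its elements commute with $Z$, because $\Theta C^{\rT}+BJ=0$. Define
$$
    \cS:=\big\{S\in\mS_q:\ S\succcurlyeq\bE((Z-y)(Z-y)^{\rT})\ \text{for some }y\in\cY^q\big\}.
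$$
A \emph{realization} of $S\in\cS$ is a vector $E=Z-\eta$ with $\bE(EE^{\rT})=S$ and $\eta=y+\varpi$, where $y\in\cY^q$ and the entries of $\varpi$ belong to a space of auxiliary linear variables independent of $W$. The sum of this space and $\cY$ is denoted by $\widetilde\cY$. A realization always exists, since any Hermitian matrix $\sum_{j=1}^qw_jw_j^*$ is the vacuum covariance matrix of $\sum_j(w_j\mathsf a_j+\overline{w_j}\mathsf a_j^{\dagger})$, where $\mathsf a_j$ are annihilation operators. The entries of $E$ commute because $S$ is real.

\begin{lem}
\label{lem:set}
The set $\cS$ is closed and convex, and contains the error covariance matrix of every linear observer. For any $S\in\cS$ and $\eps>0$, the matrix $S+\eps I$ is the error covariance matrix of a linear observer.
\end{lem}
\begin{proof}
For each $w\in\mC^q$, the function $y\mapsto w^*\bE((Z-y)(Z-y)^{\rT})w$ is convex and continuous, and hence weakly lower semicontinuous. Bounded sequences in $\cY^q$ have weakly convergent subsequences, so $\cS$ is convex and closed. By (\ref{obs}), the error of a linear observer is a realization, with $\varpi$ a functional of $\omega$.

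Conversely, feed each channel of $\Pi Y$ into a chain of damped cavities in series, which is an OQHO \cite{GJ}. The transfer function to the $j$th cavity is $\sqrt2(s-1)^{j-1}(s+1)^{-j}\bJ$. Its scalar factors are the Laplace transforms of the Laguerre functions, which are complete in $L^2(0,+\infty)$. Since the plant has a bounded transfer function, any $y\in\cY^q$ is approximated in mean square by linear combinations $y'$ of the variables of sufficiently long chains. We can thus arrange that $S+\eps I\succcurlyeq\bE((Z-y')(Z-y')^{\rT})$, and supply the difference by $q$ damped cavities driven by $\omega$. Condition (\ref{comm}) holds because $S+\eps I$ is real.
\end{proof}

\begin{lem}
\label{lem:kkt}
Let $H\succ0$ be real, let $S$ minimize $\Tr(HS)$ over $\cS$, and let $E$ be a realization of $S$. Then, for any $\zeta_1,\ldots,\zeta_l\in\widetilde\cY$ and $c_j:=\bE(\zeta_jE)$, the numbers $c_j^{\rT}Hc_k$ are real and the matrix $(c_j^{\rT}H(\overline{c_k}-c_k))_{j,k}$ is positive semi-definite.
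\end{lem}
\begin{proof}
The minimization over $(S,y)$ is a convex problem with a strictly feasible matrix constraint. By the Lagrange multiplier theorem \cite[Section 8.3]{Lu}, there is a Hermitian matrix $\Delta\succcurlyeq0$ such that the given pair minimizes
$$
    \Tr((H-\Re\Delta)S)+\bE((Z-y)^{\rT}\Delta(Z-y))
$$
without constraints, and $\bE(\varpi^{\rT}\Delta\varpi)=0$. Hence $\Re\Delta=H$. Since the auxiliary variables are independent of $W$, it also follows that $\eta$ minimizes $\bE((Z-\eta)^{\rT}\Delta(Z-\eta))$ over $\widetilde\cY^q$. Varying $\eta$ along $v\zeta_j$ with $v\in\mR^q$ gives $\Delta c_j+\overline\Delta\overline{c_j}=0$. With $d_j:=\Im c_j$, this means that
\begin{equation}
\label{Hc}
    Hc_j=\tfrac12\overline\Delta(c_j-\overline{c_j})=i\overline\Delta d_j .
\end{equation}
Therefore, $c_j^{\rT}H(\overline{c_k}-c_k)=2d_j^{\rT}\Delta d_k$ and $c_j^{\rT}Hc_k=-d_j^{\rT}\Delta H^{-1}\overline\Delta d_k$. The matrix $\Delta H^{-1}\overline\Delta=H+(\Im\Delta)H^{-1}\Im\Delta$ is real.
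\end{proof}

\begin{theorem}
\label{th:pos}
The loss $f_{\theta,\Lambda}$ has property (L) for every $\theta\in\mR$, and property (G) for every $\theta\<0$.
\end{theorem}
\begin{proof}
\emph{Property (L).} Let a regular linear observer, with error covariance matrix $S$, be optimal among linear observers of all orders. By Lemma~\ref{lem:set}, $S$ is a local minimum of $\phi$ on the convex set $\cS$, and hence minimizes $S'\mapsto\Tr(H_SS')$ over $\cS$. For the losses (\ref{fam}), $h_S(z)$ is a function of $z^{\rT}H_Sz$ which is real for real arguments. Take the linear functionals of $\omega$ as the auxiliary variables. Then Lemma~\ref{lem:kkt} and (\ref{com}) imply that $\bE[\re^{i\zeta},f(E)]=0$ for all $\zeta\in\widetilde\cY$. By the Weyl CCRs and differentiation, the same holds with $\zeta'\re^{i\zeta}$ or $\re^{i\zeta}\zeta'$ in place of $\re^{i\zeta}$, for any $\zeta'\in\widetilde\cY$. The past values of $\xi$ and the past increments of $\Pi Y$ belong to $\widetilde\cY$. Hence $\bE[Q_\tau,f(E)]=0$ for every Weyl variation and every $\tau$.

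\emph{Property (G) for $\theta<0$.} We may assume that $f=1-\ell$, where $\ell:=\ell_{-1}$. By Lemma~\ref{lem:set}, the supremum of $\bE\ell(E)$ over linear observers is
$$
    \gamma:=\max_{S\in\cS}\det(I+S)^{-1/2}.
$$
The maximum is attained because $\cS$ is a closed set of positive semi-definite matrices. Let $S$ be a maximizer, $E=Z-\eta$ a realization, and $H:=(I+S)^{-1}$. By convexity of $\cS$, Lemma~\ref{lem:kkt} applies. For $\zeta_j\in\widetilde\cY$, the matrices with entries
$$
    \mathsf A_{jk}:=\bE(\zeta_j\zeta_k)-c_j^{\rT}H\overline{c_k},
    \qquad
    \mathsf B_{jk}:=c_j^{\rT}H(\overline{c_k}-c_k)
$$
are positive semi-definite. For $\mathsf B$, this is Lemma~\ref{lem:kkt}. The matrix $\mathsf A$ is a Schur complement in the covariance matrix of $(\zeta_1,\ldots,\zeta_l,E)$ with $I$ added to the last block. Entrywise products of positive semi-definite matrices are positive semi-definite, and hence so is the matrix with entries $\re^{\mathsf A_{jk}}(\re^{\mathsf B_{jk}}-1)$. By (\ref{ker1}) and (\ref{ker2}),
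\begin{equation}
\label{cert}
    \bE(L^{\dagger}\ell(E)L)\<\bE(L^{\dagger}L\ell(E))
\end{equation}
for every finite combination $L$ of the operators $\re^{i\zeta}$ with $\zeta\in\widetilde\cY$. Both sides are continuous in $L$ in the strong operator topology. Thus (\ref{cert}) holds on the von Neumann algebra $\cM$ generated by these operators.

Consider an arbitrary observer at an arbitrary moment, which we shift to $0$, and let $\eta'$ be its estimate. By the cascade structure, the Weyl operators of $\eta'$ belong to $\cM\ox\cB(\fK)$. Here, $\cB(\fK)$ is the algebra of bounded operators on the space $\fK$ of the initial variables and the noise of this observer. We claim that
\begin{equation}
\label{claim}
    \bE\ell(Z-\eta')\<\gamma .
\end{equation}
Suppose first that $F\Theta F^{\rT}$ is nonsingular. Both $\eta$ and $\eta'$ have CCR matrix $-F\Theta F^{\rT}$. Enlarge $\fK$ by a tensor factor carrying a third such vector $\eta''$, and purify the state on $\fK$ to a vector $|0\rangle$. By the Stone--von Neumann theorem \cite{Fo}, two mutually commuting vectors with the same nonsingular CCR matrix are interchanged by a unitary operator in the algebra they generate. Composing two interchanges through $\eta''$, we obtain a unitary $\sU\in\cM\ox\cB(\fK)$ with $\eta'=\sU^{\dagger}\eta\sU$. It commutes with $Z$. For an orthonormal basis $|j\rangle$ of $\fK$, the operators $L_j:=\langle j|\sU|0\rangle$ belong to $\cM$ and satisfy $\sum_jL_j^{\dagger}L_j=1$. By (\ref{cert}),
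$$
    \bE\ell(Z-\eta')=\sum_j\bE(L_j^{\dagger}\ell(E)L_j)\<\bE\ell(E)=\gamma .
$$

If $F\Theta F^{\rT}$ is singular, first make $q$ even, if necessary, by appending a zero entry to $Z$ and $\eta'$. This changes neither side of (\ref{claim}). Then add $\eps\varpi_+$ to $Z$ and $\eps\varpi_-$ to $\eta'$, where $\varpi_\pm$ are the variables of independent damped cavities with CCR matrices $\pm I_{q/2}\ox\bJ$ and discarded outputs. The new CCR matrix is nonsingular for all small $\eps>0$, and the set $\cS$ can only shrink. Letting $\eps\to0$ proves (\ref{claim}). Since $\ell$ is bounded and continuous, (\ref{claim}) passes to the limit distribution $\mu$.

\emph{Property (G) for $\theta=0$.} Let $\Lambda=I$ and $s:=\min_{S\in\cS}\Tr S$, so that the infimum over linear observers is $s/2$. Since $f_{0,I}\>f_{-\eps,I}$ and $\det(I+\eps S)\>1+\eps\Tr S$, the previous case bounds the cost of any observer from below by $(1-(1+\eps s)^{-1/2})/\eps$. This tends to $s/2$ as $\eps\to0+$.
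\end{proof}

\begin{theorem}
\label{th:class}
Let $q\>2$, and let $f$ be a loss in the sense of Section~\ref{sec:CQF}. For the plants and observers of Section~\ref{sec:sys},
\begin{itemize}
\item $f$ has property (S) if and only if $f=f_{0,\Lambda}$ for some $\Lambda\succ0$;
\item $f$ has property (G) if and only if $f=f_{\theta,\Lambda}$ for some $\Lambda\succ0$ and $\theta\<0$;
\item $f$ has property (L) if and only if $f=f_{\theta,\Lambda}$ for some $\Lambda\succ0$ and $\theta\in\mR$.
\end{itemize}
\end{theorem}
\begin{proof}
Sufficiency follows from \cite[Theorem 2]{V} and Theorem~\ref{th:pos}. Outside the family (\ref{fam}), all three properties fail by Theorem~\ref{th:main}, because a regular optimal linear observer is stationary with respect to $r$ and $N_1$. Within the family, (G) fails for $\theta>0$ by Theorem~\ref{th:averse}, and (S) fails for $\theta\ne0$ by Theorem~\ref{th:fixed}.
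\end{proof}

The assumption $q\>2$ cannot be dropped. For $q=1$, the multiplier $\Delta$ is real, so $c_j$ in (\ref{Hc}) is purely imaginary. Then (\ref{com}) vanishes, and every loss has property (L).

\section{CONCLUSION}\label{sec:conc}

For commuting vector errors and symmetric bowl-shaped losses of at most Gaussian growth, the local sufficiency theorem of \cite{V} characterizes the mean square criterion. Optimizing over linear observers of all orders restores Weyl stationarity only for quadratic-exponential losses, and global optimality only for the risk-seeking ones among them. The risk-averse case shows that a linear observer can be optimal among all linear observers and pass every first-order Weyl test, and still be suboptimal.

These results concern sufficiency for all plants, and the plants in the counterexamples depend on the loss. They do not exclude sufficiency for a particular plant. We have also not treated noncommuting errors, where a loss requires an ordering convention, or risk-sensitive criteria with a time integral in the exponent.

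\end{document}
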